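# The Price of a Single Forecast: Multi-Class Omniprediction against Finite-Valued Benchmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

An omnipredictor is one probability forecast whose best responses compete with a benchmark class $\mathcal H$ under many losses. Rivkin, Okoroafor, and Kim showed that with $K\ge3$ labels, omniprediction for all proper losses can be unlearnable. Their benchmarks take infinitely many values. We determine the cost when each benchmark takes at most $A$ values, as classifiers and binned forecasters do. For all $K\ge3$, all $A\ge2$, and all $\varepsilon$ below an absolute constant, the worst-case sample complexity is

$$\left[A\binom{K+m}{m}\right]^{\Theta(1)},\qquad m=\left\lceil\frac{\min\{K,\log A\}}{\varepsilon^2}\right\rceil,$$

up to a factor $\log(2|\mathcal H|)$. The constants in the exponent are absolute. The upper bound covers all bounded losses, and the lower bound needs only proper ones. For large $K$ the rate is $K^{\Theta(\log A/\varepsilon^2)}$, although $O((AK+\log|\mathcal H|)/\varepsilon^2)$ samples suffice to pick a good benchmark for every loss at once.

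For each finite class of Boolean benchmarks, we show that the exponential cost of handling all bounded losses is governed by the *dual* VC dimension, up to a factor $\log(1/\varepsilon)$ in the exponent. Finally, assume that learning parity with noise in dimension $D$ needs time $2^{\omega(\sqrt D)}$. Then no polynomial-time learner beats the trivial regret bound by any constant for cost-sensitive classification, even against $O(\log K)$ explicit classifiers.

## 1 Introduction

Omniprediction [Gop+22] lets many decision makers share one forecast. Each of them treats a forecast $p\in\Delta_K$ as the true label distribution and takes a best response $\mathrm{BR}_\ell(p)\in\arg\min_a\mathbb E_{y\sim p}\,\ell(a,y)$ for her own loss $\ell$.

**Definition 1.1 (Omniprediction).** Let $\mathcal D$ be a distribution on $\mathcal X\times[K]$, let $\mathcal L$ be a class of $[-1,1]$-valued losses, and let $\mathcal H$ be a class of maps from contexts to actions. The regret of a possibly randomized predictor $p:\mathcal X\to\Delta_K$ is

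$$\sup_{\ell\in\mathcal L,\,h\in\mathcal H}\ \mathbb E\big[\ell(\mathrm{BR}_\ell(p(x)),y)-\ell(h(x),y)\big].$$

The sample complexity at accuracy $\varepsilon$ is the least $n$ for which some learner, given $n$ independent examples, has expected regret at most $\varepsilon$ on every $\mathcal D$.

With two labels, sharing a forecast costs almost nothing [OKK25]. Rivkin, Okoroafor, and Kim [ROK26] showed that a third label changes this. For Lipschitz losses and fixed $K$, they found the rate $\widetilde\Theta(\varepsilon^{-\max\{K-1,(K+2)/2\}})$. For all proper losses, they gave two benchmarks against which no sample size suffices.

**Finite-valued benchmarks.** Those lower bounds use benchmarks that give every context its own output. Many benchmarks are much coarser: a group indicator has two values, and a classifier has $K$. Call $\mathcal H$ *$A$-valued* if each of its members takes at most $A$ values.

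For such a class, evaluating the benchmarks is easy. With $O((AK+\log|\mathcal H|)/\varepsilon^2)$ examples, one can estimate the joint law of $(h(x),y)$ for every $h$ to within $\varepsilon$ in total variation. Every decision maker can then look up a near-optimal benchmark. Any cost beyond this is the price of serving them all with one forecast. The proper-loss lower bounds of [ROK26] do not isolate that price, since they also apply to learners that output a separate rule for each loss.

**The question.** How large is this price, as a function of $K$, $\varepsilon$, and the benchmark class? In particular, is it polynomial in $K$ when the benchmarks are ordinary classifiers?

### 1.1 Main Results

Logarithms are in base two unless written $\ln$. The letters $c,C$ denote positive absolute constants, and $\varepsilon_0=2^{-44}$. We have not optimized these constants.

**The rate for all parameters.** Define

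$$m=\left\lceil\min\{K,\log A\}/\varepsilon^2\right\rceil,\qquad \Gamma=A\binom{K+m}{m}.$$

**Theorem 1.2 (Finite-valued benchmarks).** *Let $K\ge3$, $A\ge2$, and $0<\varepsilon<1$.*

1. *For every finite $A$-valued class $\mathcal H$, omniprediction for all bounded losses is possible with $\Gamma^C\log(2|\mathcal H|)$ samples. Training and prediction use $\mathrm{poly}(\Gamma,|\mathcal H|)$ arithmetic operations and benchmark evaluations.*
2. *If $\varepsilon\le\varepsilon_0$, there is an $A$-valued class of at most $K^4/\varepsilon$ maps into $\Delta_K$ against which omniprediction for bounded proper losses needs at least $\Gamma^c$ samples.*

For $\varepsilon\le\varepsilon_0$, the formula specializes as follows.

| Regime | Sample complexity, up to $\log(2\lvert\mathcal H\rvert)$ |
|---|---|
| $K\ge(\log A/\varepsilon^2)^2$ | $K^{\Theta(\log A/\varepsilon^2)}$ |
| $K\asymp\log A/\varepsilon^2$ | $2^{\Theta(K)}$ |
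| $\varepsilon\le1/K$ or $A\ge2^K$ | $(A\,\varepsilon^{-K})^{\Theta(1)}$ |

Against classifiers ($A=K$) at a fixed small accuracy, the cost is $K^{\Theta(\log K)}$. It is neither polynomial nor exponential in $K$. The last row shows that an $\varepsilon^{-\Theta(K)}$ barrier already arises for two-valued benchmarks. Letting $A\to\infty$ recovers unlearnability. Since the exponent is determined only up to an absolute constant, the theorem does not replace the exact fixed-$K$ exponents of [ROK26].

**Every Boolean class.** The *dual VC dimension* $d^*$ of $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ is the largest $T$ for which some $h_1,\dots,h_T\in\mathcal H$ realize all $2^T$ output patterns as $x$ varies.

**Theorem 1.3 (Class-by-class bounds).** *Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be finite with $d^*\ge1$, and let $K\ge3$ and $0<\varepsilon\le\varepsilon_0$. Let $n^*$ be the sample complexity for all bounded losses on finite action sets containing $\{0,1\}$. Then*

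$$2^{c\kappa}\le n^*\le(1/\varepsilon)^{C\kappa}\,K\log(2|\mathcal H|),\qquad \kappa=\min\left\{d^*,\ K,\ \frac{\log(2+K\varepsilon^2)}{\varepsilon^2}\right\}.$$

For example, the $K$ coordinate functions on $\{0,1\}^K$ have VC dimension $\lfloor\log K\rfloor$ and dual VC dimension $K$. At accuracy $\varepsilon_0/\sqrt K$ they require $2^{\Omega(K)}$ samples, which is doubly exponential in their VC dimension.

**Cost-sensitive classification.** The preceding lower bounds use losses with very many actions. The standard way to avoid such losses is to restrict to cost matrices,

$$\mathcal L_{\rm cost}=\{\ell:[K]\times[K]\to[0,1]\ :\ \ell(y,y)=0\text{ for all }y\}.$$

The calibration condition needed for this class can be enforced with polynomially many samples [Zha+21]. We show that a computational barrier remains. Every predictor has regret at most $1$ for $\mathcal L_{\rm cost}$, and even a constant improvement is hard.

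**Theorem 1.4 (Hardness of any nontrivial guarantee).** *Fix $0<\delta<1$ and $0<\eta<1/2$. For every sufficiently large $K$, there are $D=\Theta(\log^2K)$ and an explicit class $\mathcal H$ of $O(\log K)$ classifiers $\{0,1\}^D\to[K]$ with the following property.*

*Suppose a learner trains and predicts in time $T$ and has expected regret at most $1-\delta$ for $(\mathcal L_{\rm cost},\mathcal H)$ on every distribution. Then decisional learning parity with noise (LPN), in dimension $D$ with noise rate $\eta$, can be solved with advantage $\Omega(1)$ in time $T\cdot\mathrm{poly}(K)$.*

*This also holds if best responses are replaced by any responses that are within $\delta/8$ of optimal under the forecast. The implied constants depend only on $\delta$ and $\eta$.*

Polynomial time is therefore impossible if constant advantage for LPN requires time $2^{\omega(\sqrt D)}$ for all large $D$. If the $2^{O(D/\log D)}$ time bound of [BKW03] is optimal, the learner needs time $K^{\Omega(\log K/\log\log K)}$. Theorem 1.2 achieves every constant accuracy in time $K^{O(\log K)}$.

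**Organization.** Section 2 gives preliminaries and Section 3 gives the algorithms. Section 4 proves the sample lower bounds. Section 5 proves Theorem 1.4.

### 1.2 Technical Overview of Contributions

**The algorithm.** The learner keeps an internal model $q(x)$ of the label distribution. Its forecast depends on $x$ only through a histogram of $O(m)$ labels drawn from $q(x)$. That many labels suffice to choose well among the $A$ actions of any one benchmark. There are few enough histograms that the learner can estimate the true label distribution given each of them, and it reports this estimate. A decision maker with more than $A$ actions then cannot be hurt by her extra options.

**The lower bound.** As in [ROK26], each context carries a hidden random sign, and the loss offers decoy actions. In our construction the benchmarks say nothing about the signs. Their role is to force the forecast to identify the context.

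The label has a visible part whose conditional distribution is known. Competing with threshold benchmarks forces the forecast to be accurate on this part, and hence to reveal $x$. A second loss forces it to stay neutral about signs it has never seen.

A third loss has one decoy for each context. The decoy for $x$ earns a reward for matching the visible distribution at $x$, and it carries a larger bet against the hidden sign of $x$. A forecast that reveals $x$ and is neutral about its sign leads the decision maker to this losing bet. The learner can escape only by seeing many contexts.

**Compressing the decoys.** For Theorem 1.4, the hidden signs become noisy parities, and the decoys must number fewer than $K$. We take them to be the certificates in a Merlin–Arthur protocol for inner product. The label is the message being checked, and the loss is the verifier. By best responding, the decision maker searches over certificates and so acts as the prover.

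### 1.3 Related Works

**Multi-class omniprediction.** Hu, Tian, and Yang [HTY26] obtained rates of order $\varepsilon^{-(K+1)}$, which [ROK26] improved. Both follow the Loss OI reduction of [Gop+23]. Our first algorithm combines that reduction with the boosting loop of [Héb+18], low-degree calibration tests [GKSZ22], and the sampling idea of [LMM03]. Competing with finite-valued forecasters under one fixed loss is studied as multi-calibeating [Che+26].

**Lower bounds for calibration.** Hu and Vadhan [HV25] prove an exponential circuit lower bound for calibration together with multiaccuracy. Gopalan, Hu, and Rothblum [GHR24] prove statistical and computational lower bounds for auditing multi-class calibration, including decision calibration; see also [Tan+25]. These results concern sufficient conditions for omniprediction. They do not directly bound omniprediction itself, which need not imply such conditions [Cas+26]. Our lower bounds assume only small regret.

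**Borrowed tools.** Averaging threshold losses to control estimation error is standard; see [Kle+23]. Section 4.6 uses Mendelson's small-ball method [Men15]. The dual VC dimension has appeared before in sample compression [MY16]. The protocol in Section 5 is due to Aaronson and Wigderson [AW09]. Its use in hardness reductions comes from [ARW17], and its implementation with algebraic geometry codes comes from [Rub18].

## 2 Preliminaries

A loss with action set $\Delta_K$ is *proper* if the report $p$ minimizes its expectation under $y\sim p$. Our lower bounds hold however best responses break ties.

**Decision problems and proper losses.** In lower bounds we describe a loss by a payoff $u(a,y)\in[-1,1]$ on a finite action set, with loss $-u$. Fix an optimal action $a_u(r)$ for every $r\in\Delta_K$. Then

$$\ell_u(r,y)=-u(a_u(r),y)\tag{2.1}$$

is proper. A report $r$ is a best response of $\ell_u$ to $p$ exactly when $a_u(r)$ is optimal under $p$. We say that the report $r$ *induces* the action $a_u(r)$.

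**Counting.** For positive integers $a,b$,

$$\log\binom{a+b}{a}\asymp\min\{a,b\}\,\log\frac{2\max\{a,b\}}{\min\{a,b\}}.\tag{2.2}$$

Changing $a$ and $b$ by constant factors changes the right side by at most a constant factor.

**LPN.** In decisional LPN, an algorithm receives independent pairs $(x,b)$ with $x$ uniform in $\{0,1\}^D$. In one case, $b$ is an independent uniform sign. In the other, $b$ is a fixed, uniformly chosen parity of $x$, flipped with probability $\eta$. The advantage is the difference between the two acceptance probabilities.

We use three published results.

**Fact 2.1 ([Hau95]).** *Under any probability measure, a Boolean class of VC dimension $d$ has a $\gamma$-net in disagreement probability consisting of at most $e(d+1)(2e/\gamma)^d$ of its members.*

**Fact 2.2 ([PV13]).** *For a standard Gaussian $g\in\mathbb R^d$ and $1\le k\le d$,*

$$\mathbb E\sup\{\langle g,z\rangle:\|z\|_2\le1,\ \|z\|_1\le\sqrt k\}\le C\sqrt{k\log(2d/k)}.$$

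**Fact 2.3 ([GS96; Shu+01]).** *For each $0<\rho<1$ there is a finite field $\mathbb F$ of characteristic two with the following property. For every $k$, one can construct in time $\mathrm{poly}(k)$ a linear code $\mathcal G\subseteq\mathbb F^r$ of dimension $k$ and length $r=O_\rho(k)$, such that every nonzero vector of $\mathcal G$ or $\mathcal G^2$ has at most $\rho r$ zeros. Here $\mathcal G^2$ is the span of the coordinatewise products of pairs of codewords.*

These are the evaluation codes on the Garcia–Stichtenoth tower over $\mathbb F_{s^2}$. Level $i$ has genus at most $s^i$ and provides $r=(s-1)s^i$ evaluation points. Choose $k\le s^i\le sk$ and a $k$-dimensional space of functions of pole degree at most $2s^i$. Nonzero sums of products have at most $4s^i$ zeros, so any power of two $s\ge1+4/\rho$ works.

## 3 Upper bounds

### 3.1 Forecasting from sampled histograms

Let $\alpha=\varepsilon/16$. Given a model $q:\mathcal X\to\Delta_K$, let $Z_q$ be the empirical distribution of $16m$ independent draws from $q(x)$, and let $\tilde y$ be one further draw. Given $x$, these are independent of each other and of $y$.

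A *signal* is either $Z_q$ or $h(x)$ for some $h\in\mathcal H$. A multiset of size $16m$ is a union of sixteen multisets of size $m$, so every signal takes at most $B=\Gamma^{16}$ values. A *table* for a signal $Z$ is a function $f(z,y)\in[-1,1]$.

**Algorithm 1.** Start with the uniform model $q$. Repeat the following for at most $\lfloor2\ln K/\alpha^2\rfloor+1$ rounds, and output an arbitrary predictor if no round stops.

1. Draw $n_0$ fresh examples, and simulate $Z_q$ and $\tilde y$ for each.
2. Find a signal $Z$ and a table $f$ maximizing the empirical mean of $f(Z,y)-f(Z,\tilde y)$.
3. If this mean exceeds $2\alpha$, let $\bar f(x,j)=\mathbb E[f(Z,j)\mid x]$ and update $q(x)_j\propto q(x)_j\,e^{\alpha\bar f(x,j)}$.
4. Otherwise stop and output the following predictor. At $x$, draw a histogram $z$ from $q(x)$. Report the empirical label distribution among this round's examples with histogram $z$, or the uniform distribution if there are none.

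*Proof of Theorem 1.2(1).* Take $n_0=C(BK+\log(|\mathcal H|K/\varepsilon))/\alpha^2$. In each round, apply Hoeffding's inequality and a union bound over the signals and their at most $2^{BK}$ sign-valued tables. Except with probability $\varepsilon/8$, all empirical means of $f(Z,y)$ and $f(Z,\tilde y)$ in all rounds are within $\alpha/2$ of their expectations. By convexity this extends to all tables. Assume this event.

*Termination.* At an update, $\mathbb E[\bar f(x,y)-\bar f(x,\tilde y)]>\alpha$. By Hoeffding's lemma, the log loss $\mathbb E[-\ln q(x)_y]$ changes by

$$-\alpha\,\mathbb E\bar f(x,y)+\mathbb E\ln\mathbb E\big[e^{\alpha\bar f(x,\tilde y)}\mid x\big]\le-\alpha^2+\alpha^2/2.$$

The log loss starts at $\ln K$ and is nonnegative, so the algorithm reaches step 4. At that point,

$$\big|\mathbb E[f(Z,y)-f(Z,\tilde y)]\big|\le3\alpha\quad\text{for every signal and table.}\tag{3.1}$$

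*Regret.* Fix $\ell$ and $h$, and write $Z=Z_q$. Let $a(z)$ minimize $\langle\ell(a,\cdot),z\rangle$ over the range of $h$. For each $x$,

$$\langle\ell(a(Z),\cdot),q(x)\rangle\le\langle\ell(h(x),\cdot),Z\rangle+\max_{a\in\mathrm{range}(h)}\langle\ell(a,\cdot),q(x)-Z\rangle .$$

The last term has expectation at most $\sqrt{2\ln A/(16m)}$, by the subgaussian maximal inequality. Its expectation is also at most $\mathbb E\|q(x)-Z\|_1\le\sqrt{K/(16m)}$. The smaller of these is at most $0.3\varepsilon$. Since $\mathbb E[Z\mid x]=q(x)$,

$$\mathbb E\,\ell(a(Z),\tilde y)\le\mathbb E\,\ell(h(x),\tilde y)+0.3\varepsilon.\tag{3.2}$$

The best response to the reported forecast minimizes empirical loss among all functions of $Z$. Its population loss is therefore at most $\mathbb E\,\ell(a(Z),y)+\alpha$. Apply (3.1) to $Z$, then (3.2), and then (3.1) to $h$. The regret is at most $7\alpha+0.3\varepsilon\le3\varepsilon/4$.

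Regret never exceeds $2$, so the failure event adds at most $\varepsilon/4$ in expectation. Since $K\le\Gamma$ and $\varepsilon^{-2}\le\Gamma$, the sample size is at most $\Gamma^C\log(2|\mathcal H|)$. Step 2 takes the signs of differences of empirical counts, and $\bar f$ is a sum of at most $B$ terms. This gives the operation count. ∎

### 3.2 Forecasting from clusters of contexts

**Proposition 3.1.** *For a finite Boolean class of dual VC dimension $d^*$, omniprediction for all bounded losses is possible with $O((KQ+\log(2|\mathcal H|))/\varepsilon^2)$ samples, where $Q=e(d^*+1)(8e/\varepsilon)^{d^*}$.*

*Proof.* View contexts as Boolean functions on $\mathcal H$. For each distribution $\mu$ on $\mathcal H$, Fact 2.1 gives a map $\pi_\mu:\mathcal X\to\mathcal X$ with at most $Q$ values such that

$$\Pr_{h\sim\mu}[h(x)\ne h(\pi_\mu(x))]\le\varepsilon/4\quad\text{for all }x.$$

Run exponential weights over $\mathcal H$ for $T$ rounds. In round $t$, with weights $\mu_t$, set $\pi_t=\pi_{\mu_t}$, draw a fresh context $x_t$, and give $h$ the gain $\mathbf 1\{h(x_t)\ne h(\pi_t(x_t))\}$. The mixture gains at most $\varepsilon/4$ per round. The regret bound and Azuma's inequality give

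$$\mathbb E\max_h\frac1T\sum_t\Pr_x[h(x)\ne h(\pi_t(x))]\le\frac\varepsilon4+C\sqrt{\frac{\log(2|\mathcal H|)}T}.$$

Draw $n_1$ further examples. The predictor chooses $t$ uniformly and reports the empirical label distribution given $\pi_t(x)$.

Let $E_t$ be the $\ell_1$ error of the empirical law of $(\pi_t(x),y)$, so that $\mathbb EE_t\le\sqrt{KQ/n_1}$. Given $t$, the best response minimizes empirical loss among functions of $\pi_t(x)$, and $h\circ\pi_t$ is such a function. Its regret against $h$ is thus at most

$$2E_t+2\Pr_x[h(x)\ne h(\pi_t(x))]$$

for every loss. Average over $t$, with $T=C\log(2|\mathcal H|)/\varepsilon^2$ and $n_1=CKQ/\varepsilon^2$. ∎

*Proof of the upper bound in Theorem 1.3.* If $\kappa=d^*$, use Proposition 3.1. Otherwise use Theorem 1.2(1) with $A=2$, together with $\binom{K+m}m\le\min\{(m+1)^K,(e(K+m)/m)^m\}$. ∎

## 4 Lower bounds by decoy actions

Throughout this section, $\varepsilon\le\varepsilon_0$.

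### 4.1 Two elementary bounds

**Lemma 4.1.** *Let $K\ge3$.*

1. *Expected regret at most $\varepsilon$ requires $n\ge1/\varepsilon$ for proper losses against the two constant reports concentrated on labels $1$ and $2$. The same holds for the losses of Theorem 1.3 against any nonempty Boolean class.*
2. *It requires $n\ge A/4$ for proper losses against some pair of $A$-valued hypotheses.*

*Proof.* (1) Use one context. Let $b$ equal $1$ on label $1$, $-1$ on label $2$, and $0$ on the other labels, which never occur. For a sign $s$, let $\mathbb Eb=16s\varepsilon$. Consider the problem in which betting pays $(sb-8\varepsilon)/2$ and abstaining pays $0$.

One of the two constant reports induces the bet. In the Boolean case, name the bet after the benchmark's output. Abstaining has regret $4\varepsilon$, so the best response must bet with probability at least $3/4$. A bet requires $s\,\mathbb E_pb>0$. The forecast therefore identifies $s$ with probability at least $3/4$, and Pinsker's inequality gives $n\ge1/(2100\varepsilon^2)\ge1/\varepsilon$.

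(2) This is the argument of [ROK26, Theorem 4.8] on $A$ contexts. Contexts are uniform and have labels $\sigma(x)\in\{1,2\}$, with $\sigma$ uniformly random. The decision maker guesses $1$ or $2$ and loses one unit if the other of these labels occurs.

Let the $2A$ reports $h_0(x),h_1(x)$ be distinct, each with equal first two coordinates. Define $\ell_\sigma$ by (2.1), breaking ties so that $h_0(x)$ induces the guess $\sigma(x)$ and $h_1(x)$ induces the opposite guess.

Let $\sigma'$ flip $\sigma$ at all contexts absent from the sample. Under $\ell_\sigma$, the learner's losses on the labelings $\sigma$ and $\sigma'$ sum to at least $1-n/A$. The benchmark $h_0$ has loss $0$ on the first, and $h_1$ has loss at most $n/A$ on the second. The two labelings have the same law given the sample, so the expected regret is at least $1/2-n/A$. ∎

### 4.2 The hard distributions

Fix positive integers $L,k,P,R$ with

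$$4LkP<K,\qquad \varepsilon\sqrt k\,R^6\le\varepsilon_0,\tag{4.1}$$

and put $N=Lk$, $d=2kP$, and $\theta=1/(256R^2)$.

**Labels.** A *visible label* is a pair $v=(j,i)\in[L]\times[d]$, and $j$ is its *block*. Divide each block into $k$ cells, each consisting of $P$ pairs of visible labels. A full label is $(v,b)$ with $b\in\{\pm1\}$. The remaining labels are *spare*, and by (4.1) there is at least one. Spare labels never occur, and we set $b=0$ on them.

**Contexts.** A word $x$ assigns to each of the $N$ cells a symbol from $[P]\times\{0,\dots,R\}$. It defines a distribution $q(x)$ on visible labels. The symbol $(s,t)$ puts masses $t/(RN)$ and $(R-t)/(RN)$ on the $s$th pair of its cell.

The alphabet has size $\Sigma=P(R+1)\ge2$. A Hamming ball of radius $N/4$ contains at most $2^{0.82N}(\Sigma-1)^{N/4}\le\Sigma^{7N/8}$ words. Greedy selection therefore gives a set $\mathcal X$ of

$$M\ge\Sigma^{N/8}\tag{4.2}$$

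words at pairwise distance at least $N/4$. Distinct symbols give vectors at squared distance at least $1/(RN)^2$. Hence, for distinct $x,x'\in\mathcal X$,

$$\tfrac N2\|q(x)-q(x')\|_2^2\ge32\theta,\qquad \tfrac12\le N\|q(x)\|_2^2\le1.\tag{4.3}$$

For $\sigma:\mathcal X\to\{\pm1\}$, let $\mathcal D_\sigma$ draw $x$ uniformly, draw $v\sim q(x)$, and set $b=\sigma(x)$. Probabilities below include a uniform $\sigma$, the training run, a fresh context $x$, and the forecast $p=p(x)$.

**Block vectors.** Write $p_v=p_{(v,1)}+p_{(v,-1)}$, and define

$$w^j=L\,q(x)_{(j,\cdot)},\qquad z^j=L\,p_{(j,\cdot)},\qquad \mathrm{TV}=\sum_v(q(x)_v-p_v)_+.$$

Each $w^j$ is a probability vector with at most $2k$ nonzero entries and $\|w^j\|_2\le1/\sqrt k$. The quantity $\mathrm{TV}$ is the total variation distance between $q(x)$ and the forecast with its hidden bit removed.

### 4.3 Forcing the forecast to reveal the context

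Call a pair $(z,w)$ of possible block vectors *bad* if $\|z-w\|_2>\theta/\sqrt k$. A multiset $\mathcal C\subseteq\{\pm1\}^d$ is *detecting* if, for every bad pair, at least a $1/16$ fraction of its members $\xi$ satisfy

$$|\langle\xi,w\rangle|\le\frac5{\sqrt k},\qquad|\langle\xi,z-w\rangle|>\frac\theta{4\sqrt k}.\tag{4.4}$$

For four-wise independent signs and $\|e\|_2=1$, the variable $\langle\xi,e\rangle$ has second moment $1$ and fourth moment at most $3$. The Paley–Zygmund and Chebyshev inequalities give

$$\Pr[|\langle\xi,e\rangle|\ge1/2]\ge3/16,\qquad\Pr[|\langle\xi,e\rangle|>4]\le1/16.\tag{4.5}$$

So every four-wise independent family is detecting. Cubic polynomials over a field of characteristic two give such a family of size at most $(2d)^4$.

**Threshold problems.** Let $\zeta=\theta/(12\sqrt k)$, and let $\mathcal T$ be the set of multiples of $\zeta$ in $[-6/\sqrt k,6/\sqrt k]$. Then $|\mathcal T|\le145/\theta$. For $\xi\in\mathcal C$ and $\tau\in\mathcal T$, the actions are $a\in\{0,1\}^L$ and the payoff is

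$$u_{\xi,\tau}\big(a,((j,i),b)\big)=\frac17\Big(a_j\xi_i-\frac\tau L\sum_{j'}a_{j'}\Big).$$

On spare labels, omit the term $a_j\xi_i$.

**Lemma 4.2.** *Let $\mathcal C$ be detecting. Suppose that in each threshold problem, the best response to the forecast earns within $\varepsilon$ of the Bayes-optimal payoff in expectation. Then $\Pr[\mathrm{TV}>4\theta]\le1/8$.*

*Proof.* Under the forecast, action $a$ has expected payoff $\frac1{7L}\sum_ja_j(\langle\xi,z^j\rangle-\tau)$. Its true payoff is the same expression with $w^j$ in place of $z^j$. Regret against the Bayes-optimal action is therefore a sum of nonnegative terms, one per block.

Suppose block $j$ is bad and $\xi$ satisfies (4.4). Then $\langle\xi,w^j\rangle$ and $\langle\xi,z^j\rangle$ are more than $3\zeta$ apart. Some $\tau\in\mathcal T$ lies strictly between them, at distance between $\zeta$ and $2\zeta$ from the former. For this threshold, the best response chooses the wrong $a_j$ and loses at least $\zeta/(7L)$.

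Let $F$ be the fraction of bad blocks. Averaging over $\xi$ and $\tau$ gives

$$\varepsilon\ge\mathbb EF\cdot\frac1{16}\cdot\frac\theta{145}\cdot\frac\zeta7,\qquad\text{so}\qquad\mathbb EF\le\frac{2\cdot10^5\,\varepsilon\sqrt k}{\theta^2}.$$

In a block that is not bad, Cauchy–Schwarz on the support of $w^j$ gives $\sum_i(w^j_i-z^j_i)_+\le2\theta$. In every block this sum is at most $1$. Thus $\mathrm{TV}\le2\theta+F$. By Markov's inequality and (4.1),

$$\Pr[\mathrm{TV}>4\theta]\le10^5\,\varepsilon\sqrt k/\theta^3\le10^5\cdot2^{-20}<1/8.\qquad∎$$

### 4.4 Punishing a forecast that reveals the context

The next two problems each have an abstain action with payoff $0$.

**The betting problem.** The other actions are $a\in\{\pm1\}$, with payoff $(ab-2\theta)/2$.

**The decoy problem.** There is one further action for each $x'\in\mathcal X$, with payoff

$$u_\sigma(x',(v,b))=\frac{g_{x'}(v)-4b\,\sigma(x')}5,\qquad g_{x'}(v)=Nq(x')_v-\frac N2\|q(x')\|_2^2.$$

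On spare labels, set $g_{x'}=-1/2$. Then $g_{x'}$ takes values in $[-1/2,1]$, and the payoffs lie in $[-1,1]$.

**Proposition 4.3.** *Suppose a learner satisfies the assumption of Lemma 4.2. Suppose also that, for every $\sigma$, its best responses earn at least $-\varepsilon$ in expectation in the betting problem and in $u_\sigma$. Then $n>\varepsilon M$.*

*Proof.* Assume $n\le\varepsilon M$, and let $\beta=\mathbb E_pb$ be the forecast's mean for the hidden bit.

The betting problem does not depend on $\sigma$. If $x$ is absent from the sample, $\sigma(x)$ is a fair sign independent of the chosen action. The context is present with probability at most $n/M$. Hence

$$-\varepsilon\le\tfrac12\big(n/M-2\theta\Pr[\text{the response bets}]\big).$$

The response bets whenever $|\beta|>2\theta$. So $\Pr[|\beta|>2\theta]\le3\varepsilon/(2\theta)\le1/8$. With Lemma 4.2, the event

$$\mathcal E=\{\mathrm{TV}\le4\theta\text{ and }|\beta|\le2\theta\}$$

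has probability at least $3/4$.

For $x'\ne x$, (4.3) gives

$$\langle g_x-g_{x'},q(x)\rangle=\tfrac N2\|q(x)-q(x')\|_2^2\ge32\theta,\qquad\langle g_x,q(x)\rangle\ge1/4.$$

Replacing $q(x)$ by the forecast changes the mean of each $g_{x'}$ by at most $\frac32\mathrm{TV}$. So on $\mathcal E$, the forecast prefers decoy $x$ to every other decoy by at least $(32\theta-12\theta-16\theta)/5>0$. It prefers decoy $x$ to abstaining by at least $(1/4-6\theta-8\theta)/5>0$.

Thus the response on $\mathcal E$ is decoy $x$, whose true payoff is at most $(1-4)/5$. Outside $\mathcal E$ the payoff is at most $1$. The expected payoff is at most $-\frac34\cdot\frac35+\frac14=-\frac15<-\varepsilon$, a contradiction. ∎

### 4.5 Proof of Theorem 1.2(2)

**The benchmarks.** Take $\mathcal C$ four-wise independent, and convert all the problems above to proper losses by (2.1).

For each threshold problem $u$ and each action in the range of $a_u$, fix one report inducing that action. Let $h_u(x)$ be the fixed report for the action $a_u(\bar q(x))$, where $\bar q(x)$ is $q(x)$ with a fair hidden bit. This benchmark takes at most $2^L$ values. It is Bayes-optimal for $u$ under every $\mathcal D_\sigma$, because $u$ ignores $b$.

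Add the constant report concentrated on a spare label. It induces abstention in the betting and decoy problems. By (4.1), the class has at most $(2d)^4\cdot145/\theta+1\le K^4/\varepsilon$ members.

A learner with expected regret at most $\varepsilon$ against this class satisfies the assumptions of Proposition 4.3. Let $n^*$ be the largest sample complexity among this class and the proper-loss classes of Lemma 4.1. Since $n^*\ge\max\{1/\varepsilon,A/4,\varepsilon M\}$,

$$(n^*)^2\ge A,\qquad(n^*)^2\ge M\ge\Sigma^{Lk/8}.\tag{4.6}$$

**The parameters.** If $K\le4$, then $\Gamma\le A\varepsilon^{-C}$ and Lemma 4.1 suffices. Otherwise put

$$K'=\left\lfloor\frac{K-1}4\right\rfloor,\quad L=\min\{\lfloor\log A\rfloor,K'\},\quad E=\left\lfloor\frac{K'}L\right\rfloor,\quad k_0=\left\lfloor\frac{\varepsilon_0^2}{\varepsilon^2}\right\rfloor.$$

Then $2^L\le A$, $LE\asymp K$, and $Lk_0\asymp m$.

- If $k_0\le E$, take $k=k_0$, $P=\lfloor E/k_0\rfloor$, and $R=1$. Then $\Sigma\ge\max\{2,E/k_0\}$.
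- If $k_0>E$, take $k=E$, $P=1$, and $R=\lfloor(k_0/E)^{1/12}\rfloor$. Then $\Sigma\ge\max\{2,(k_0/E)^{1/12}\}$.

Both choices satisfy (4.1). In both cases, (2.2) gives $Lk\log\Sigma\ge c\log\binom{K+m}m$. With (4.6), this proves $n^*\ge\Gamma^c$. ∎

### 4.6 Proof of the lower bound in Theorem 1.3

Take $L=R=1$, so that $\theta=1/256$ and $\log M\ge W/8$, where $W=k\log(2P)$. To embed the construction in a given class, we need it to use only $O(W)$ benchmarks.

**Lemma 4.4.** *When $L=R=1$, there is a detecting family of size $O(W)$.*

*Proof.* Let $S=\{e\in\mathbb R^d:\|e\|_2\le1,\ \|e\|_1\le512\sqrt k\}$. Since $L=1$, we have $\|z-w\|_1\le2$. Thus, for every bad pair, both $(z-w)/\|z-w\|_2$ and $\sqrt k\,w$ lie in $S$.

Draw $T$ independent uniform sign vectors $\xi_t$. Let $\varphi$ be $4$-Lipschitz with $\varphi(0)=0$. Symmetrization, contraction, comparison of signs with Gaussians, and Fact 2.2 give

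$$\mathbb E\sup_{e\in S}\Big|\frac1T\sum_t\varphi(\langle\xi_t,e\rangle)-\mathbb E\varphi(\langle\xi,e\rangle)\Big|\le C\,\mathbb E\sup_{e\in S}\Big\langle\frac1T\sum_t\xi_t,e\Big\rangle\le C'\sqrt{\frac WT}.$$

Apply this to two functions of $|t|$ that rise linearly from $0$ to $1$ and are otherwise constant. The first rises on $[1/4,1/2]$ and the second on $[4,5]$. For $T$ a large multiple of $W$, some draw makes both deviations at most $1/32$.

By (4.5), the second condition in (4.4) then holds for at least a $5/32$ fraction of the vectors. The first fails for at most a $3/32$ fraction. ∎

The resulting threshold problems have actions $\{0,1\}$, and there are at most $C_1W$ of them. Their Bayes-optimal rules assign each word $x$ a bit pattern. Distinct words get distinct patterns: by (4.3) they form a bad pair, so some threshold separates them.

Suppose $C_1W\le d^*$. Assign to each threshold problem its own member of a set of $d^*$ hypotheses that realizes all patterns. Identify each word with a context on which these hypotheses produce its pattern. In the betting and decoy problems, rename the actions so that both $0$ and $1$ mean abstention. Every learner with expected regret at most $\varepsilon$ against $\mathcal H$ now satisfies the assumptions of Proposition 4.3. With Lemma 4.1(1), this gives $(n^*)^2\ge2^{W/8}$.

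It remains to choose $k$ and $P$. If $K\le4$ or $d^*<C_1$, then $\kappa=O(1)$ and Lemma 4.1(1) suffices. Otherwise start at $k=P=1$. Keep doubling $k$ subject to $k\le\min\{k_0,K'\}$, and then keep doubling $P$ subject to $kP\le K'$.

Every pair in this sequence satisfies (4.1), and each step at most doubles $W$. The final value of $W$ is at least $c\min\{K,\varepsilon^{-2}\log(2+K\varepsilon^2)\}$. So the last pair with $C_1W\le d^*$ has $W\ge c\kappa$. ∎

## 5 Computational hardness for cost-sensitive classification

Set $\tau=\delta/4$, $\rho=\delta^2/400$, and $\nu=1-2\eta$. Choose a constant integer $J$ with $e^{-J\nu^4/32}\le\rho$. Call $b,b'\in\{\pm1\}^J$ *near* if $\langle b,b'\rangle\ge\nu J/2$.

### 5.1 The construction

**Contexts.** Take the code $\mathcal G$ of Fact 2.3. After permuting coordinates, it has a $k\times r$ generator matrix $G$ whose first $k$ columns form the identity. A context is a matrix $X\in\mathbb F^{k\times k}$, which has $D=k^2\log|\mathbb F|$ bits. Put $\widehat X=G^\top XG$. Its rows and columns belong to $\mathcal G$, and its first $k$ rows are $XG$.

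**Labels and benchmarks.** Inside $[K]$, reserve three disjoint sets:

- *observations* $(j,v,b)\in[r]\times\mathcal G\times\{\pm1\}^J$;
- *row claims* $(i,g)\in[r]\times\mathcal G$;
- *certificates* $\Phi=(\Phi_1,\dots,\Phi_J)\in(\mathcal G^2)^J$.

Their total size is $2^{O(k)}$, so we can take $k=\Theta(\log K)$. For large $K$ we also have $1/r\le\rho$. The benchmarks are $h_i(X)=(i,\widehat X_{i,\cdot})$ for $i\in[r]$.

**Distributions.** Given secrets $S^1,\dots,S^J\in\mathbb F^{k\times k}$, define

$$f_t(X)=(-1)^{\mathrm{Tr}\left(\sum_{a,j}S^t_{aj}X_{aj}\right)},$$

where $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ is the field trace. The trace form is nondegenerate, so a uniform $S^t$ gives a uniform parity of the bits of $X$.

Under $\mathcal D_S$, the context $X$ and the index $j\in[r]$ are uniform. The label is $(j,\widehat X_{\cdot,j},b)$, where $b$ is $f(X)$ with each coordinate flipped independently with probability $\eta$. By Hoeffding's inequality, $b$ is near $f(X)$ except with probability $\rho$.

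**Certificates.** Say that $\Phi$ *accepts* $(j,v)$ if

$$\Phi_t(j)=\sum_{a\le k}(S^tG)_{aj}\,v_a\quad\text{for every }t.$$

Its *value* is the sign vector with entries $(-1)^{\mathrm{Tr}\left(\sum_{j\le k}\Phi_t(j)\right)}$. The *honest* certificate for $X$ is

$$\Phi^X_t(j)=\sum_{a\le k}(S^tG)_{aj}(XG)_{aj}.$$

Each $\Phi^X_t$ is a sum of products of codewords, so it lies in $\mathcal G^2$. The honest certificate has value $f(X)$ and accepts $(j,\widehat X_{\cdot,j})$ for every $j$. By Fact 2.3, any other certificate accepts this pair for at most $\rho r$ values of $j$.

**Cost matrices.** For each $S$ and $i$, define $\ell_{S,i}=1-u$ as follows. Diagonal payoffs are $1$. Off the diagonal:

- A row claim $(i,g)$ with this index $i$ earns $1-\tau$ on observations $(j,v,b)$ with $g_j=v_i$.
- A certificate earns $1$ on observations $(j,v,b)$ such that it accepts $(j,v)$ and $b$ is *not* near its value. It earns $\tau$ on every other label.
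- All remaining payoffs are $0$.

### 5.2 Small regret predicts the parities

For a forecast $p$ at $X$, let $\phi$ be the mass it gives to observations whose vector $b$ is near $f(X)$.

**Lemma 5.1.** *If the expected regret on $\mathcal D_S$ is at most $1-\delta$, then $\mathbb E\phi\ge22\rho$. This holds for any responses within $\tau/2$ of optimal under the forecast.*

*Proof.* First consider true payoffs at $X$ under $\ell_{S,i}$. The benchmark action $h_i(X)$ earns $1-\tau$. Every other action earns at most $\tau+\rho$:

- A wrong row claim matches at most a $\rho$ fraction of the columns.
- A dishonest certificate accepts at most a $\rho$ fraction of them.
- The honest certificate earns more than $\tau$ only when $b$ is not near $f(X)$.
- An observation used as an action earns at most $1/r$, and unreserved actions earn $0$.

Let $\pi$ be the probability, with $i$ uniform, that the response is $h_i(X)$. The expected regret is at least $1-2\tau-\rho-\pi$. Hence $\pi\ge\delta/2-\rho$.

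Now consider payoffs under the forecast. Let $\psi_i$ be its mass on the label $h_i(X)$ and on the observations $(j,v,b)$ with $v\ne\widehat X_{\cdot,j}$ but $v_i=\widehat X_{ij}$. The labels $h_i(X)$ are distinct, and distinct codewords agree in at most $\rho r$ positions. Therefore

$$\frac1r\sum_i\psi_i\le\frac1r+\rho\le2\rho.$$

Compare $h_i(X)$ with $\Phi^X$ on a label counted in neither $\phi$ nor $\psi_i$. If it is an observation with the correct column, their payoffs are $1-\tau$ and $1$. Otherwise their payoffs are $0$ and at least $\tau$. On every remaining label, the difference is at most $1-\tau$. It follows that

$$\mathbb E_{y\sim p}\big[u(h_i(X),y)-u(\Phi^X,y)\big]\le-\tau+\phi+\psi_i.$$

So $h_i(X)$ can be the response only if $\phi+\psi_i\ge\tau/2$. Markov's inequality gives $\pi\le2(\mathbb E\phi+2\rho)/\tau$. Combining the two bounds on $\pi$,

$$\mathbb E\phi\ge\frac\delta8\Big(\frac\delta2-\rho\Big)-2\rho\ge\frac{\delta^2}{16}-3\rho=22\rho.\qquad∎$$

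### 5.3 Proof of Theorem 1.4

We first distinguish samples $(X,b)$ in which $b$ consists of $J$ noisy parities from samples in which $b$ is uniform. Turn each sample into a labeled example by choosing $j$ uniformly and computing $\widehat X_{\cdot,j}$. This does not use the secrets.

Train the learner, rejecting if it exceeds its time bound. Take one more sample $(X,b)$ and draw a label from the forecast $p(X)$. Accept if that label is an observation whose sign vector $\tilde b$ satisfies $\langle\tilde b,b\rangle\ge\nu^2J/4$.

If $b$ is uniform, it is independent of $\tilde b$. Hoeffding's inequality bounds the acceptance probability by $e^{-J\nu^4/32}\le\rho$.

In the parity case, Lemma 5.1 shows that $\tilde b$ is near $f(X)$ with probability at least $22\rho$. The noise in the last sample is independent of $(X,\tilde b)$. Conditional on such a $\tilde b$, the mean of $\langle\tilde b,b\rangle$ is at least $\nu^2J/2$. By Hoeffding's inequality, the test then accepts with probability at least $1-\rho$. Its advantage is at least $22\rho(1-\rho)-\rho\ge20\rho$.

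Finally, reduce from one parity by a hybrid argument. Choose $t\in[J]$ uniformly and put the LPN challenge bit in coordinate $t$. Fill the earlier coordinates with noisy parities of independently chosen secrets, and the later ones with uniform signs. The resulting distinguisher has advantage at least $20\rho/J$ and runs in time $T\cdot\mathrm{poly}(K)$. ∎
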